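\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\emph{#1}}}

\title{LGAN versus 2-WL: A Short Proof via Neighbor Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Line Graph Aggregation Network (LGAN) of \citet{du2025} updates each node from the edges of its closed neighborhood. Their main theorem states that an LGAN with injective components is strictly more expressive than the set-based 2-dimensional Weisfeiler-Lehman (2-WL) test. We give a short, self-contained proof, which matches the neighbors of nodes with equal representations and reads the pair colors off this matching. The proof also shows that the statement needs an exception. When two features properly color a bipartite component, the plain LGAN cannot detect that they have been swapped, although the 2-WL test may. We prove that, at sufficient depth, such swaps are the only obstruction. With an injective residual update, or a readout that includes the input features, the theorem holds for all graphs.
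\end{abstract}

\section{Introduction}

The expressive power of a Graph Neural Network (GNN) is commonly measured against the Weisfeiler-Lehman (WL) tests. Ordinary message passing is bounded by the 1-WL test \citep{xu2019,morris2019}, and so it confuses a hexagon with two triangles. The Line Graph Aggregation Network (LGAN) separates these graphs by aggregating both the edges at a node and the edges among its neighbors. Theorem~2 of \citet{du2025} asserts that, on graphs without isolated nodes, an LGAN with injective components separates every pair that the set-based 2-WL test separates, and some further pairs.

The difficulty in proving this is that an LGAN layer sees each edge as an \emph{unordered} pair of representations. It is not told which one belongs to the target node. For instance, take features $\alpha\ne\beta$ and the paths
\begin{equation}\label{eq:paths}
G:\ \alpha-\beta-\alpha,\qquad\qquad H:\ \beta-\alpha-\beta.
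\end{equation}
The 2-WL test separates them at initialization, because the non-adjacent pair carries $\ms{\alpha,\alpha}$ in $G$ and $\ms{\beta,\beta}$ in $H$. However, every edge carries $\ms{\alpha,\beta}$. The plain (non-residual) LGAN thus computes the same first layer on both paths, and hence the same later layers. Since its readout omits the input features, the outputs coincide. The theorem is therefore false as literally stated, and any correct version must account for this example.

This paper makes \textbf{three contributions}.
\begin{itemize}
\item[1.] \textbf{We give a short proof of the theorem, with its exception made explicit.} The proof goes directly from node representations to pair colors. It uses no auxiliary WL test and no external result.
\item[2.] \textbf{We keep the original architecture and depth.} As in the original argument, $r+1$ layers cover $r$ rounds of the test. The exception disappears for the residual variant, and for a readout that includes the input features.
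\item[3.] \textbf{We identify what the plain LGAN loses.} A separate argument shows that a sufficiently deep plain LGAN is at least as powerful as the test up to swaps like the one in \eqref{eq:paths}.
\end{itemize}

\section{Preliminary Concepts}

\subsection{The Basic Notations}

Graphs are finite, simple and undirected. A node $v$ has a feature $\x_v$ and a neighborhood $\N(v)$, and $\ms{\cdot}$ stands for a multiset. A connected component is \textbf{alternating} if there are features $\alpha\ne\beta$ such that each of its edges joins an $\alpha$-node to a $\beta$-node. A node is \textbf{$L$-alternating} if there are $\alpha\ne\beta$ such that the features along every walk of length $L$ from it read $\alpha,\beta,\alpha,\dots$. Isolated nodes satisfy this vacuously.

Consider a graph on $n$ nodes, none of them isolated. If its features are constant, it has no $L$-alternating node for any $L\ge1$. If $L\ge n$, it has an $L$-alternating node exactly when it has an alternating component, since the walks of length $L$ from a node cover all edges of its component.

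\subsection{The Weisfeiler-Lehman Test}

The \textbf{set-based 2-WL} test colors the unordered pairs of distinct nodes. The initial color $c^{(0)}_{\{a,b\}}$ records $\ms{\x_a,\x_b}$ and whether $a$ and $b$ are adjacent. With an injective function $\mathrm{HASH}$, the update is
\begin{equation}\label{eq:wl}
R^{(l)}_a=\ms{c^{(l)}_{\{a,w\}}\mid w\ne a},\qquad
c^{(l+1)}_{\{a,b\}}=\mathrm{HASH}\Bigl(c^{(l)}_{\{a,b\}},\ms{R^{(l)}_a,R^{(l)}_b}\Bigr).
\end{equation}
We call $R^{(l)}_a$ the \emph{row} of $a$ at round $l$. Thus the color of a pair is determined by its initial color and the earlier rows of its two endpoints. The test distinguishes two graphs at round $r$ if their multisets of colors $c^{(r)}$ differ.

\section{Related Works}

\subsection{The Comparisons between WL Tests}

The standard route from a GNN to the set-based 2-WL test is a chain of simulations, each with its own induction. \citet{xu2019} showed that injective message passing simulates color refinement. \citet{grohe2021} passes from color refinement to a test that also counts non-neighbors, and from there to the 2-WL test on ordered pairs. \citet{zhao2022} bound the unordered tests by the ordered ones. The shortest treatment we know of the middle links is a sketch by \citet{huang2021}, who work out one round within a single graph.

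We borrow two ideas from these works. Pair colors are governed by their endpoints \citep{huang2021}, and non-neighbors can be counted by subtracting neighbors from class sizes \citep{grohe2021}. Expressing such counts as bijections is familiar from the games of \citet{hella1996}. We will use these ideas in one induction on rows, which replaces the chain.

\subsection{The GNNs with Edges among Neighbors}

NEAR \citep{kim2019} and NC-GNN \citep{liu2024} also aggregate the edges among neighbors, and both were shown to exceed the 1-WL test. Their updates receive the target node's own representation, as the result of \citet{xu2019} requires. The plain LGAN does not, so those arguments do not apply to it.

\citet{du2025} instead follow a differing pair color to a differing node representation. Their base case omits non-adjacent pairs with different features, which occur in \eqref{eq:paths}. Moreover, a difference at one node need not change the multiset passed to the readout. We will argue from equal outputs, which supply a node bijection and remove the case analysis on pairs.

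\section{The LGAN Model}

We recall the model of \citet{du2025} and extract the one property that the proof needs.

\subsection{The Relation-Specific Aggregation}

Let $\h^{(0)}_t=\x_t$. For a target node $t$, the target--neighbor and neighbor--neighbor edges give
\[
M^{(l)}_t=\ms{\,\ms{\h^{(l)}_t,\h^{(l)}_p}\mid p\in\N(t)\,},\qquad
T^{(l)}_t=\ms{\,\ms{\h^{(l)}_p,\h^{(l)}_q}\mid \{p,q\}\in E,\ p,q\in\N(t)\,}.
\]
With the encoder $\mathrm{COMB}_{\mathrm{pair}}$ applied to each pair, the \textbf{plain LGAN} computes
\[
\h^{(l+1)}_t=\phi\Bigl(\mathrm{AGGR}_t\bigl(\mathrm{COMB}_{\mathrm{pair}}(M^{(l)}_t)\bigr),\
\mathrm{AGGR}_n\bigl(\mathrm{COMB}_{\mathrm{pair}}(T^{(l)}_t)\bigr)\Bigr).
\]
The \textbf{LGAN-res} computes a message $\mathbf z^{(l+1)}_t$ by the same formula with $\psi$ in place of $\phi$, and sets $\h^{(l+1)}_t=\phi'(W^{(l+1)}\h^{(l)}_t+\mathbf z^{(l+1)}_t)$. All these functions may depend on the layer.

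\subsection{The Readout and Injectivity}

A network with $L\ge1$ layers outputs
\[
A(G)=\mathrm{READOUT}\bigl(\ms{(\h^{(1)}_t,\dots,\h^{(L)}_t)\mid t\in V(G)}\bigr).
\]
We also consider the variant whose tuples include layer $0$. The network has \textbf{injective components} if the pair encoders, the aggregators, the fusion and update functions, and the readout are injective. For the LGAN-res, we read this as injectivity of the update in its two inputs $(\h,\mathbf z)$; we show later that injectivity of $\phi'$ alone is insufficient. For nodes $u,v$ of any graphs, both models then satisfy
\begin{equation}\label{eq:inj}
\h^{(l+1)}_u=\h^{(l+1)}_v\quad\Longrightarrow\quad M^{(l)}_u=M^{(l)}_v\ \text{ and }\ T^{(l)}_u=T^{(l)}_v.
\end{equation}
We say that $u$ and $v$ \textbf{agree on $[i,l]$} if $\h^{(j)}_u=\h^{(j)}_v$ for all $i\le j\le l$.

\section{Theoretical Properties of the LGAN}

The first subsection contains the whole proof of the main theorem. The second examines its exception and hypotheses.

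\subsection{The Expressive Power of the LGAN}

\begin{theorem}[The LGAN exceeds the set-based 2-WL]\label{thm:main}
Let $A$ be an $L$-layer LGAN or LGAN-res with injective components.
\begin{itemize}
\item If the set-based 2-WL test distinguishes $G$ and $H$ at a round $r<L$, then $A(G)\ne A(H)$. The only possible exception is that $A$ is a plain LGAN whose readout omits layer $0$ and both graphs contain an $L$-alternating node.
\item Some graphs $G$ and $H$ without isolated nodes satisfy $A(G)\ne A(H)$, although the test distinguishes them at no round.
\end{itemize}
\end{theorem}

\begin{proof}
We match neighbors, then nodes, then rows, and finish with an example.

\step{Step 1: Neighbors.}
Suppose that $\h^{(j+1)}_u=\h^{(j+1)}_{u'}$ but $\h^{(j)}_u=\alpha\ne\beta=\h^{(j)}_{u'}$. Every pair in $M^{(j)}_u=M^{(j)}_{u'}$ contains both $\alpha$ and $\beta$, so
\begin{equation}\label{eq:swap}
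\text{at layer $j$, all neighbors of $u$ carry $\beta$ and all neighbors of $u'$ carry $\alpha$.}
\end{equation}
We deduce that \emph{if $a,a'$ agree on $[i,l+1]$ with $i\le l$, then there is a bijection $p\mapsto p'$ from $\N(a)$ to $\N(a')$ such that $p,p'$ agree on $[i,l]$.} Indeed, deleting one copy of $\h^{(l)}_a=\h^{(l)}_{a'}$ from each pair in $M^{(l)}_a=M^{(l)}_{a'}$ gives a bijection that preserves layer $l$. If $j\in[i,l-1]$ were the largest index at which $p,p'$ differ, then by \eqref{eq:swap} their neighbors $a,a'$ would differ at layer $j$, a contradiction.

\step{Step 2: Nodes.}
Assume that $A(G)=A(H)$ and that the exception does not apply. The readout gives a bijection $t\mapsto t'$ from $V(G)$ to $V(H)$ such that $t,t'$ agree on $[1,L]$. We claim that they agree on $[0,L]$. This is immediate for the LGAN-res and for a readout that includes layer $0$. Otherwise, suppose $\x_t=\alpha\ne\beta=\x_{t'}$. By \eqref{eq:swap}, every neighbor $p$ of $t$ has feature $\beta$, and every neighbor of $t'$ has feature $\alpha$. If $L>1$, then by Step~1 one of the latter agrees with $p$ on $[1,L-1]$, so the argument repeats from $p$. It applies $L$ times along any walk from $t$. Thus $t$, and by symmetry $t'$, is $L$-alternating, which was excluded.

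\step{Step 3: Rows.}
We show by strong induction on $l<L$ that \emph{$R^{(l)}_a=R^{(l)}_{a'}$ for all $a\in V(G)$ and $a'\in V(H)$ that agree on $[0,l+1]$.} Match $a$ to $a'$, and match their neighbors by Step~1. By Step~2, each class of nodes agreeing on $[0,l]$ has the same size in $G$ and $H$. The matching therefore extends to a bijection $f:V(G)\to V(H)$ that preserves these classes. For $w\ne a$, the pairs $\{a,w\}$ and $\{a',f(w)\}$ have the same features and adjacency. By induction, their corresponding endpoints have the same rows at all rounds before $l$ (there are none if $l=0$). By \eqref{eq:wl}, the two pairs have the same color at round $l$, and so $R^{(l)}_a=R^{(l)}_{a'}$.

In particular, the bijection of Step~2 preserves rows. Since the rows of a graph together list every pair twice, the test distinguishes $G$ and $H$ at no round $l<L$. This proves the first item.

\step{Step 4: Strictness.}
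Take the classical pair of a hexagon and two disjoint triangles, with one common feature. Every node has two neighbors and three non-neighbors. By induction, the color of a pair in each round depends only on its adjacency, and all twelve nodes have the same row. Hence the test fails. On the other hand, $T^{(0)}_t$ is empty throughout the hexagon and nonempty throughout the triangles. By \eqref{eq:inj} the first layers differ, and so do the outputs.
\end{proof}

The proof also covers the other common conventions for the test. It never uses the injectivity of $\mathrm{HASH}$, so the two rows in \eqref{eq:wl} may be merged into one multiset. If pairs $\{a,a\}$ are allowed, their colors are matched too, because $f(a)=a'$. For ordered pairs, let the row of $a$ list $(c^{(l)}_{(a,w)},c^{(l)}_{(w,a)})$ for all $w$.

\subsection{The Exceptional Cases}

A \textbf{swap} exchanges the two features within one alternating component. Under the original hypothesis that no node is isolated, swaps account for every distinction that the test makes and a deep plain LGAN misses. The proof uses standard edge counting in an equitable partition \citep[see][]{godsil2001}.

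\begin{theorem}[Swaps are the only obstruction]\label{thm:swap}
Let $A$ be an $L$-layer plain LGAN with injective components whose readout omits layer $0$. Let $G$ and $H$ have no isolated nodes, and let $n=|V(G)|$ and $r\ge0$.
\begin{itemize}
\item A swap changes no representation in layers $1,\dots,L$, and so preserves the output.
\item If $L>n+r$ and $A(G)=A(H)$, then after suitable swaps in $G$ and $H$, the set-based 2-WL test distinguishes them at none of the rounds $0,\dots,r$.
\end{itemize}
\end{theorem}

\begin{proof}
A swap preserves the unordered feature pair of every edge, which gives the first item.

For the second, partition the nodes of both graphs by agreement on $[1,m]$, where $m\le L$. Each class has equally many nodes in $G$ and $H$, so there are at most $n$ classes. The partitions get finer as $m$ grows, so those for $m$ and $m+1$ coincide for some $r<m\le r+n$. Fix this $m$. By Step~1, nodes of one class have equally many neighbors in any given class. Call two classes, possibly equal, adjacent if this number is positive.

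Suppose a class contains features $\alpha\ne\beta$. Its nodes share the multiset $M^{(0)}$, so all their edges carry $\ms{\alpha,\beta}$, and each adjacent class again contains both features. Hence the connected component $Q$ of this class, in the graph of classes, is a union of alternating components of $G$ and $H$.

If $Q$ is bipartite, color its classes properly with $\alpha$ and $\beta$, and give each node the color of its class. A connected bipartite graph has only two proper 2-colorings, so this change is a sequence of swaps. If $Q$ is not bipartite, let $\rho(K)$ be the fraction of $\alpha$-nodes in $K\cap V(G)$. For adjacent classes $K,K'$ of $Q$, a fraction $\rho(K)$ of the oriented edges of $G$ from $K$ to $K'$ start at an $\alpha$-node, and a fraction $\rho(K')$ end at one. Thus $\rho(K)+\rho(K')=1$, and an odd closed walk forces $\rho=1/2$ throughout $Q$. The same holds in $H$.

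After treating every such $Q$, each class contains each feature equally often in $G$ and $H$. Some node bijection therefore preserves the layers $0,\dots,m$, and Step~3 applies with $m$ in place of $L$.
\end{proof}

We finally justify the two conventions that Theorem~\ref{thm:main} makes explicit.

\medskip\noindent\textbf{Depth.} The condition $r<L$ is implicit in \citet{du2025}, whose induction compares round $l$ with layer $l+1$. Some depth condition is necessary. Let $P_k$ be the path on $k$ nodes with constant features. The disjoint unions $P_{2L}\cup P_{2L+2}$ and $P_{2L+1}\cup P_{2L+1}$ have the same multiset of rooted balls of radius $L$, so $L$ layers cannot separate them. The test can, because the color of an edge records the previous colors of the edges meeting it. It eventually determines the line-graph distance to the nearest pendant edge, and distance $L$ occurs only in the first graph.

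\medskip\noindent\textbf{Residual injectivity.} Take two single-edge graphs with scalar features $1,1$ and $2,2$. Let $W^{(1)}=1$, and choose an injective $\psi$ that gives the messages $-1$ and $-2$, respectively. All four nodes then receive $\phi'(0)$, although the test separates the graphs at round $0$. Hence it is not enough for $\psi$ and $\phi'$ to be injective separately.

\section{Conclusion}

We proved that the LGAN exceeds the set-based 2-WL test by matching neighbors and then rows. The only information that an unordered edge can hide is which endpoint carries which value. This observation drives the proof, and it also yields the exception missing from the original statement. Passing the input features to the readout removes that exception without changing any layer.

\end{document}
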